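\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{An Exact Criterion for Annealed Initial Conditions\\ in Large Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a neural network with independent Gaussian connections, consider the states whose joint empirical law of spins and fields lies in a small ball around a prescribed law $\kappa$. The known mean-field limit for dynamics started uniformly on this set assumes that its volume agrees with its expected volume to exponential order. We prove that, for any fixed number of replicas and slowly shrinking radius, this happens if and only if a finite-dimensional sup-inf of relative entropies vanishes. The activation is Lipschitz, $\kappa$ is nondegenerate with finite variance and entropy, and the ball is a $2$-Wasserstein ball (or a $1$-Wasserstein ball if the activation is bounded). We evaluate the criterion in several cases and show that the second moment method does not detect it. The proof computes the relative entropy of a planted matrix in which the hidden variables of row $j$ and column $j$ are dependent.
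\end{abstract}

\section{Introduction}

The subject of this paper is the choice of initial condition for the asymmetric random neural network
\begin{equation}\label{eq:sde}
dz^j_t=\big(-z^j_t/\tau+G^j(\z_t)\big)dt+\sigma_t\,dW^j_t,\qquad
G^j(\z)=N^{-1/2}\sum_{k=1}^N J^{jk}\lambda(z^k).
\end{equation}
The $J^{jk}$ are independent standard Gaussians. Each spin $z^j\in\R^M$ collects $M$ replicas, and $\lambda$ acts on each coordinate. The model is due to Sompolinsky, Crisanti and Sommers \cite{SCS}, and the rigorous theory of such dynamics began with Ben Arous and Guionnet \cite{BG}.

To learn what the network does from a special place in its landscape, one must let the initial condition depend on $\J$. Dembo and Subag \cite{DS} did this for spherical spin glasses. For \eqref{eq:sde}, MacLaurin, Silverstein and Vilanova \cite{MSV} prescribe a law $\kappa$ on $\R^{2M}$ and start uniformly on the \emph{shell}
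\begin{equation}\label{eq:shell}
\mathcal S_\J(\delta)=\Big\{\z\in\R^{N\times M}:\ d_W\Big(N^{-1}\sum_{j=1}^N\delta_{(z^j,G^j(\z))},\kappa\Big)\le\delta\Big\},
\end{equation}
with $\delta=\delta_N\to0$. They derive limiting equations under the hypothesis that the volume $Z^N_\J(\delta_N)$ of the shell agrees with its expectation to exponential order, and they give a sufficient condition of second moment type. We ask for which $\kappa$ this agreement actually holds.

The closest static problem is projection pursuit, which asks which empirical laws the fields of a unit vector can have. Bickel, Kur and Nadler \cite{BKN} and Montanari and Zhou \cite{MZ} bound the set of such laws. There the $j$th field is not tied to the $j$th spin.

For random constraint satisfaction problems, quenched and annealed counts are compared by planting a solution \cite{AC,KZ}. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} used the free energy of the planted model to locate the exact point at which the two counts separate. We adopt their strategy. For dense Gaussian disorder, planted free energies are known for additive spikes of finite rank \cite{LM,CMX}, for generalized linear models \cite{BKMMZ}, and for multi-layer models with independent layers \cite{CX}. Very recent work goes beyond convexity for spin glasses and Gaussian channels \cite{CHI,Interp} and for single-layer networks \cite{CCGM}.

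As far as we know, none of these results covers \eqref{eq:shell}. Planting a point of the shell removes variance from $\J$, so it is not in general an additive spike. Moreover $\kappa$ couples the hidden variable of row $j$ to that of column $j$. As a result the single-site functional neither splits into a prior term and a channel term, nor is it jointly convex.

The contributions of this paper are the following. They hold under the assumptions of Section~\ref{sec:ass}: $\lambda$ is Lipschitz, $\kappa$ is nondegenerate with finite variance and entropy, and $d_W$ is the $2$-Wasserstein distance, or the $1$-Wasserstein distance if $\lambda$ is bounded.
\begin{itemize}
\item For every $M$ and slowly shrinking $\delta_N$, the quenched and annealed volumes agree exactly when an explicit quantity $\Delta(\kappa)$ vanishes (Theorem~\ref{thm:main}).
\item For one replica with nonzero mean activity, as for any positive firing rate function, they agree exactly when the fields have their typical Gaussian law. For one replica, linear $\lambda$ and centered Gaussian $\kappa$, the boundary is a parabola (Corollary~\ref{cor:explicit}).
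\item They can agree although the second moment is exponentially too large (Proposition~\ref{prop:second}).
\item Replicas strictly enlarge the class of admissible initial conditions (Proposition~\ref{prop:replicas}). However, no number of replicas admits a mean square field larger than twice the mean square activity (Corollary~\ref{cor:explicit}).
\end{itemize}

\textit{Notation:} $I_N=\{1,\dots,N\}$. The Euclidean or Frobenius norm is $|\cdot|$, with inner product $A\cdot B$. Symmetric matrices carry the positive semidefinite order. The law of $\J$ is $\gamma^N$, and $\varphi_K$ is the centered Gaussian density with covariance $K$, with $\varphi=\varphi_I$. We write $d_1,d_2$ for the Wasserstein distances and $H$ for differential entropy. The relative entropy and relative Fisher information with respect to the standard Gaussian are $\cR$ and $\mathcal I$, and we apply them to random vectors as well as to laws. Constants $C$ do not depend on $N$.

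\section{Outline of Model and Main Results}

\subsection{Assumptions on the Initial Conditions}\label{sec:ass}

Let $(z,G)$ have law $\kappa$. We assume the following.
\begin{enumerate}
\item[(A1)] $\lambda$ is Lipschitz. Either $d_W=d_2$, or $\lambda$ is bounded and $d_W=d_1$.
\item[(A2)] $\kappa$ has finite second moments, $H(\kappa)>-\infty$, and $\fV=\E[\lambda(z)\lambda(z)^T]$ is invertible.
\end{enumerate}
The distance used in \cite{MSV} is $d_1$. We do not treat $d_1$ with unbounded $\lambda$, since the shell then fails to control the empirical covariance of the activity.

\subsection{Main Result}

Normalize the activity and the field by setting $\Lambda=\fV^{-1/2}\lambda(z)$ and $\Gamma=\fV^{-1/2}G$, so that $\E\Lambda\Lambda^T=I$. The exponent of the expected volume is
\[
\Sigma=\Sigma(\kappa)=H(\kappa)+\E\log\varphi_\fV(G).
\]
Let $\eta,\eta'$ be standard Gaussian vectors in $\R^M$, independent of each other and of $(z,G)$. For symmetric $M\times M$ matrices $0\le q<I$ and $r\ge0$, define
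\begin{align}
\psi(q,r)&=\cR\big(q^{1/2}\Gamma+(I-q)^{1/2}\eta,\ \ r^{1/2}\Lambda+\eta'\big),\\
\Delta(\kappa)&=\sup_{0\le q<I}\ \inf_{r\ge0}\ \big\{\psi(q,r)-\tfrac12\,q\cdot r\big\}.\label{eq:Delta}
\end{align}
The choice $q=0$ shows that $\Delta\ge0$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] If $\Delta(\kappa)=0$, there is $c>0$ such that for all $\delta\in(0,1]$, all $\epsilon>0$ and all large $N$,
\[
\gamma^N\big(Z^N_\J(\delta)<e^{N(\Sigma-\epsilon)}\big)\le e^{-c\delta^2N}.
\]
\item[(ii)] If $\Delta(\kappa)>0$, there is $c>0$ such that for all large $N$,
\[
\gamma^N\big(Z^N_\J(c)\ge e^{N(\Sigma-c)}\big)\le e^{-cN}.
\]
\item[(iii)] There is a sequence $\delta^0_N\to0$ with the following property. If $\delta_N\to0$ and $\delta_N\ge\delta_N^0$, then $N^{-1}\log\E Z^N_\J(\delta_N)\to\Sigma$. Almost surely,
\[
N^{-1}\log\frac{Z^N_\J(\delta_N)}{\E Z^N_\J(\delta_N)}
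\]
tends to $0$ if $\Delta(\kappa)=0$, and has a strictly negative upper limit if $\Delta(\kappa)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{MSV} the convergence in (iii) is assumed with exponentially small error probabilities. For radii as in (iii), $\Delta=0$ is therefore necessary for that hypothesis. The exponential rate itself can be lost as the radius shrinks. For example, if $\lambda\equiv1$ and $G$ is standard Gaussian, the shell is empty when $|N^{-1}\sum_jG^j|>\delta_N$, and this has probability $e^{-o(N)}$.

The rate is not needed to transfer annealed estimates. Suppose that an event for the dynamics has probability at most $e^{-cN}$ when $(\J,\z_0)$ has law proportional to $\gamma^N(d\J)\,d\z$ on the shell. If $\Delta=0$, then (iii), Markov's inequality and the Borel--Cantelli lemma bound its quenched probability by $e^{-cN/2}$, almost surely for large $N$. When $\Delta>0$ we determine neither the quenched volume nor the limiting dynamics.
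\end{remark}

\subsection{Example Systems}

When $M=1$, write $s=\E\Gamma^2=\E G^2/\fV$ and $\mathsf c=\E\Gamma\Lambda=\E[G\lambda(z)]/\fV$.

\begin{corollary}\label{cor:explicit}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] If $G\sim\mathcal N(0,\fV)$ then $\Delta=0$, however $G$ depends on $z$.
\item[(ii)] If $M=1$ and $\E\lambda(z)\ne0$, then $\Delta=0$ only if $G\sim\mathcal N(0,\fV)$.
\item[(iii)] For every $M$, $\Delta=0$ implies $\E[GG^T]\le2\fV$.
\item[(iv)] If $M=1$, then $\Delta=0$ implies $s+\mathsf c^2\le2$. The converse holds if $(\lambda(z),G)$ is a centered Gaussian vector.
\item[(v)] Let $M=1$, let $\lambda$ be odd, and let $\kappa$ be centered Gaussian with correlation coefficient $\varrho$. Then $\Delta=0$ whenever $(s-1)^2\,\E\Lambda^4\le\min(s,1)\,\big(1-\varrho^2\max(s,1)\big)_+^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use two standard facts. The functional $\cR$ is superadditive over coordinates. Among laws with a given second moment matrix, it is smallest for the centered Gaussian. In particular,
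\begin{equation}\label{eq:super}
\psi(q,r)\ge\psi(q,0)+\psi(0,r),\qquad 2\psi(0,r)\ge\tr r-\log\det(I+r).
\end{equation}

(i) Here $\psi(q,0)=0$ for every $q$.

(ii) Let $m=\E\Lambda$ and $q=m^2/2$. Since $\psi(0,r)\ge rm^2/2$, \eqref{eq:super} gives $\Delta\ge\psi(q,0)$. By characteristic functions, this vanishes only if $\Gamma$ is standard Gaussian.

(iii) For a unit vector $e$, put $a=\E(e\cdot\Gamma)^2-1$ and $q=t\,ee^T$. Use \eqref{eq:super} and minimize at $I+r=(I-q)^{-1}$ to get
\[
2\Delta\ge ta-\log(1+ta)+t+\log(1-t)=\tfrac12t^2(a^2-1)+O(t^3).
\]
Hence $\Delta=0$ forces $a\le1$.

(iv) Put $a=s-1$ and $k=1-\mathsf c^2$. By Cauchy--Schwarz, $a\ge-k$. We have
\[
2\psi(q,r)-qr\ \ge\ f(q,r):=qa+r(1-q)-\log\big(1+qa+r(1-q+q(a+k))\big),
\]
with equality in the Gaussian case. As $q\to0$, the minimizer of $f(q,\cdot)$ is $qk_++O(q^2)$, and the minimum is $\frac12q^2(a^2-k_+^2)+O(q^3)$. If $s+\mathsf c^2>2$, then $a>k$ and $a\ge -k$, so $a>k_+$ and $\Delta>0$.

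If $s+\mathsf c^2\le2$, then $|a|\le k\le1$. Take $r=kq/(1-q)$ and $x=q(a+k)\in[0,2kq]$. Then $f=x-\log(1+x+rx)\le0$, because
\[
e^x-1-x\le\frac{x^2/2}{1-x/3}\le rx .
\]

(v) Let $V=\sqrt q\,\Gamma+\sqrt{1-q}\,\eta$. Since $\E\Lambda=0$, the Hermite expansion gives
\[
\E\big[\E[\Lambda|V]^2\big]\le\operatorname{corr}(z,V)^2\le q\varrho^2\max(s,1).
\]
The left side equals $2\partial_r\psi(q,0)$. Also $2\partial_r^2\psi$ is the mean squared posterior variance of $\Lambda$ \cite{PP}, which is at most $\E\Lambda^4$. Finally, $\psi(q,0)\le q^2(s-1)^2/(4\min(s,1))$. Take $r=q(1-\varrho^2\max(s,1))_+/\E\Lambda^4$ in Taylor's formula.
\end{proof}

\begin{proposition}\label{prop:second}
Let $M=1$, $\lambda(z)=z$ and $d_W=d_2$. There are $c>0$ and a law $\kappa$ satisfying (A2) such that $\Delta(\kappa)=0$, while $\E[Z^N_\J(\delta)^2]\ge e^{cN}\,\E[Z^N_\J(\delta)]^2$ for every small $\delta$ and all large $N$.
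\end{proposition}

\begin{proof}
The example is modelled on sparse principal component analysis \cite{BMVVX}. Let $p$ be small, $L=\log(1/p)$ and $\mu^4=3L/p$. Let $z,\xi,\varepsilon$ be independent, where $z,\xi$ are standard Gaussian, and $\varepsilon$ equals $\pm1$ with probability $p/2$ each and is $0$ otherwise. Set $G=\xi+\mu\varepsilon$.

With $x=q\mu^2$ and $R(x)=\cR(\xi+\sqrt x\,\varepsilon)$, the infimum in \eqref{eq:Delta} is
\[
R(x)+\tfrac12\big(q+\log(1-q)\big)\le R(x)-px^2/(12L).
\]
For $x\le L/2$, the chi-square bound gives $R(x)\le p^2(\cosh x-1)\le p^{3/2}x^2$. For $x\ge L/2$, use the likelihood ratio $1-p+pe^{-x/2}\cosh(\sqrt x\,\cdot)$. The event $\varepsilon=0$ contributes at most zero by Jensen's inequality, so
\[
R(x)\le p\big((x/2-L)_++\sqrt x+\log2\big)\le p\big(x^2/(16L)+\sqrt x+\log 2\big).
\]
For small $p$, both bounds are at most $px^2/(12L)$. Thus $\Delta=0$.

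Now couple two copies of $\kappa$ into a two-replica law $\kappa_2$. Let the copies share $\varepsilon$, and give each of the pairs $(z,z')$ and $(\xi,\xi')$ correlation $a=p\mu^2=\sqrt{3pL}$. Writing $\mathsf I$ for mutual information, a direct computation gives
\[
\Sigma(\kappa_2)-2\Sigma(\kappa)=\tfrac12\log(1-a^2)+\frac{a^2}{1+a}+\mathsf I(\varepsilon;G,G')-2\,\mathsf I(\varepsilon;G).
\]
The last two terms sum to at least minus the Shannon entropy of $\varepsilon$, and that entropy is $(1+o(1))pL$. The total is therefore at least $(\frac12-o(1))pL>0$. The shell of $\kappa_2$ lies in the product of two shells of $\kappa$, so Lemma~\ref{lem:annealed} completes the proof.
\end{proof}

\begin{proposition}\label{prop:replicas}
Let $\lambda(z)=z$. There is a Gaussian law $\kappa$ with $M=2$, satisfying (A2), such that $\Delta(\kappa)=0$ while the marginal of its first replica has $\Delta>0$.
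\end{proposition}

\begin{proof}
Let $z^1,\xi_1,\xi_2,G^2$ be independent standard Gaussians, with superscripts denoting replicas. Put $G^1=\sqrt2\,\xi_1$ and $z^2=\varrho\xi_1+\sqrt{1-\varrho^2}\,\xi_2$, where $2/3<\varrho^2<1$.

In the planted matrix of Section~\ref{sec:planted}, the second column of $U$ is then independent standard noise, so it can be absorbed into $\Xi$. By \eqref{eq:polar} and \eqref{eq:lip}, the planted law is within $o(\sqrt N)$ in $d_2$ of the planted law of $(z^1,G^1)$. The latter pair has $s=2$ and $\mathsf c=0$. Corollary~\ref{cor:explicit}(iv) and Lemma~\ref{lem:transport} give $\Delta=0$.

Rotating the replica indices leaves $\Delta$ unchanged. After a rotation by $\pi/6$, the first replica has $s=7/4$ and $\mathsf c^2=3\varrho^2/8$, so that $s+\mathsf c^2>2$.
\end{proof}

\section{Proof Outline}

There are three steps. We (i) compute the relative entropy of a slightly noisy planted matrix, (ii) deduce that $\Delta=0$ exactly when the planted law is within $o(\sqrt N)$ of $\gamma^N$ in $d_2$, and (iii) show that this closeness is equivalent to agreement of the two volumes.

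Step (i) is the main one. As in \cite{LM}, one bound comes from interpolation and the other from the cavity scheme of \cite{ASS}. The interpolation path is adaptive \cite{BM}, and side information makes the overlaps concentrate \cite{Barbier}. The difference is that our side information moves along a single ordered ray. Both overlap matrices increase along this ray, so their covariance has a sign. This makes it unnecessary to control the Jacobian of the adaptive flow. Convexity in $r$ alone then makes the two bounds meet.

We use three published results.
\begin{itemize}
\item[(T)] $d_2(\mu,\text{standard Gaussian})^2\le2\cR(\mu)$ \cite{Talagrand}.
\item[(HWI)] For laws with finite second moments, $\cR(\mu)\le\cR(\mu')+d_2(\mu,\mu')\sqrt{\mathcal I(\mu)}$ \cite{OV}, \cite[Corollary 20.13]{Villani}.
\item[(GC)] Let $x$ be a random vector with finite fourth moments, let $\mathcal D$ be any data, and let $y=r^{1/2}x+\eta$ with independent standard Gaussian $\eta$. Then $r\mapsto\E\,\cR(\mathrm{law}(y|\mathcal D))$ is convex on $\{r\ge0\}$. Its gradient is $\frac12\E[\bar x\bar x^T]$, where $\bar x=\E[x|\mathcal D,y]$, and this matrix is nondecreasing in $r$ \cite{PP,RPD}.
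\end{itemize}

\subsection{The Annealed System}\label{sec:annealed}

For $X\in\R^{N\times M}$, let $O(X)$ be its polar factor. Thus $O^TO=I$ and $X=O(X^TX)^{1/2}$, with any measurable choice if $X$ has deficient rank. Then
\begin{equation}\label{eq:polar}
|O(X)-N^{-1/2}X|\le|I-N^{-1}X^TX|.
\end{equation}
If $O^TO=I$, the law $\gamma^N$ conditioned on $\J O=U$ is the law of
\[
\J(O,U)=\Xi\,(I-OO^T)+UO^T,\qquad \Xi\sim\gamma^N .
\]
Using the same $\Xi$ on both sides and averaging over it, we get
\begin{equation}\label{eq:lip}
\E|\J(O,U)-\J(O',U')|^2\le(4N+2|U|^2)\,|O-O'|^2+2|U-U'|^2 .
\end{equation}

Let $\mathfrak m=\gamma^N(d\J)\,d\z$ and $\mathcal S(\delta)=\{(\J,\z):\z\in\mathcal S_\J(\delta)\}$, so that $\mathfrak m(\mathcal S(\delta))=\E Z^N_\J(\delta)$. Let $\g$ be the matrix of fields, and put
\[
\fV_N=N^{-1}\lambda(\z)^T\lambda(\z),\qquad X=\lambda(\z)\fV^{-1/2},\qquad T_N=N^{-1}|\g\fV^{-1/2}|^2 .
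\]
Where $\fV_N$ is invertible, the pair $(\z,\g)$ has density $\prod_j\varphi_{\fV_N}(g^j)$ under $\mathfrak m$. Given this pair, $\J$ has law
\begin{equation}\label{eq:cond}
\gamma_{\z,\g}=\text{law of }\ \J\big(O(X),\ \g\fV^{-1/2}(X^TX/N)^{-1/2}\big).
\end{equation}

Write $\kappa$ also for the density of $\kappa$. For fixed $\delta,\epsilon>0$, let $\mathcal E_N$ be the set of $(\z,\g)$ for which $\fV_N$ is invertible, the empirical law is within $\delta$ of $\kappa$, and
\begin{equation}\label{eq:typical}
\prod_{j\in I_N}\frac{\kappa(z^j,g^j)}{\varphi_{\fV_N}(g^j)}\le e^{-N(\Sigma-\epsilon)} .
\end{equation}
By the law of large numbers, $\kappa^{\otimes N}(\mathcal E_N)\to1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:annealed}
There is a function $\chi$, with $\chi(\delta)\to0$ as $\delta\to0$, such that for each small $\delta$, all large $N$ and all $b\ge0$,
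\[
|N^{-1}\log\E Z^N_\J(\delta)-\Sigma|\le\chi(\delta),\qquad
\mathfrak m\big(\mathcal S(\delta)\cap\{T_N\ge\E|\Gamma|^2+b\}\big)\le e^{N(\Sigma+\chi(\delta)-b/4)} .
\]
\end{lemma}

\subsection{The Planted System}\label{sec:planted}

Let $P^N$ be the law of $\J(O(X),U)$ when the rows $(X_j,U_j)$ are independent copies of $(\Lambda,\Gamma)$. For $\theta\in(0,1)$, let $P^N_\theta$ be the law of $\sqrt\theta\,\J+\sqrt{1-\theta}\,\Xi'$, where $\J\sim P^N$ and $\Xi'\sim\gamma^N$ are independent. Equivalently, $P^N_\theta$ is the planted law with $\Gamma$ replaced by $\sqrt\theta\,\Gamma+\sqrt{1-\theta}\,\xi$, for an independent standard Gaussian $\xi$.

\begin{theorem}\label{thm:planted}
Let $(\Lambda,\Gamma)$ be any square integrable pair in $\R^M\times\R^M$ with $\E\Lambda\Lambda^T=I$. For every $\theta\in(0,1)$,
\[
\lim_{N\to\infty}N^{-1}\cR(P^N_\theta)=\Delta_\theta:=\sup_{0\le q\le I}\ \inf_{r\ge0}\ \big\{\psi(\theta q,r)-\tfrac12\,q\cdot r\big\}.
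\]
\end{theorem}

\begin{lemma}\label{lem:transport}
If $\Delta=0$, then $N^{-1}d_2(P^N,\gamma^N)^2\to0$. If $\Delta>0$, its lower limit is positive.
\end{lemma}

\begin{proof}
Clearly $0\le\Delta_\theta\le\Delta$. For fixed $q<I$ and $\theta$ near $1$, we have $\Delta_\theta\ge\inf_r\{\psi(q,r)-q\cdot r/(2\theta)\}$. By \eqref{eq:super}, this infimum may be restricted to a bounded set that does not depend on $\theta$. Hence $\Delta_\theta\to\Delta$ as $\theta\to1$.

If $\Delta=0$, then Theorem~\ref{thm:planted} and (T) give $d_2(P^N_\theta,\gamma^N)^2=o(N)$. By \eqref{eq:lip}, $d_2(P^N,P_\theta^N)^2\le C(1-\theta)N$. Let $\theta\to1$.

For the second claim, joint convexity of relative entropy, applied to an optimal coupling, gives
\[
\cR(P^N_\theta)\le\frac{\theta}{2(1-\theta)}\,d_2(P^N,\gamma^N)^2 .
\]
Choose $\theta$ with $\Delta_\theta>0$.
\end{proof}

\subsection{The Enriched System}\label{sec:enriched}

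Fix $\theta$. We first prove Theorem~\ref{thm:planted} for \emph{regular} pairs. These are functions of a finite-dimensional standard Gaussian vector $\omega=(\omega',\omega'')$ of the form
\[
\Gamma=\Gamma(\omega'),\qquad \Lambda=\Lambda_0(\omega')+A_0\omega'',
\]
where $\Gamma$ and $\Lambda_0$ are bounded and Lipschitz and $A_0$ is invertible. Take independent copies $(\omega_j,\xi_j)$, and set $U_j=\sqrt\theta\,\Gamma_j+\sqrt{1-\theta}\,\xi_j$. Define
\[
\zeta(\omega,u)=\frac{\sqrt\theta\,\Gamma(\omega)-\theta u}{1-\theta},\qquad S(\omega,u)=\big(\Lambda(\omega),\zeta(\omega,u)\big)\in\R^{2M},\qquad S_j=S(\omega_j,U_j).
\]

Divide $I_N$ into one or two groups $I^a$, of sizes $N_a\ge\lfloor N^{2/3}\rfloor$. Let $X_a$ have rows $(\Lambda_k)_{k\in I^a}$, and let $(O_k)_{k\in I^a}$ be the rows of $O(X_a)$. The parameters of the system are numbers $0\le v_{ab}\le2N_b/N$, matrices $Q_a,\tilde Q_a\ge0$ satisfying
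\begin{equation}\label{eq:total}
\textstyle\sum_b v_{ab}\,I+Q_a+\tilde Q_a=I,
\end{equation}
uniformly bounded matrices $r_j\ge0$, and a $2M\times2M$ matrix $0\le h\le I$.

Given all the $(\omega_k,U_k)$, draw the vectors $((J^{jk})_k,V_j,\tilde V_j)\in\R^{N+2M}$ independently over $j$. For $j\in I^a$, this vector is standard Gaussian conditioned on
\begin{equation}\label{eq:constraint}
u_j:=\sum_b\sqrt{v_{ab}}\sum_{k\in I^b}J^{jk}O_k+Q_a^{1/2}V_j+\tilde Q_a^{1/2}\tilde V_j=U_j .
\end{equation}
The \emph{data} are $\J$, the $V_j$, and
\[
Y_j=r_j^{1/2}\Lambda_j+\eta_j,\qquad Y_j'=h^{1/2}S_j+\eta_j',
\]
with fresh standard Gaussian noises. By \eqref{eq:total}, $u_j$ would be standard Gaussian without the conditioning. The density of the data with respect to the standard Gaussian is therefore $\cL=\E_{\omega,\tilde V}\prod_j\pi_j(\omega_j,u_j)$, where $\omega$ and $\tilde V$ are integrated as standard Gaussians and
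\[
\pi_j(\omega,u)=\frac{\varphi_{(1-\theta)I}(u-\sqrt\theta\,\Gamma(\omega))}{\varphi(u)}\cdot
\frac{\varphi(Y_j-r_j^{1/2}\Lambda(\omega))}{\varphi(Y_j)}\cdot
\frac{\varphi(Y_j'-h^{1/2}S(\omega,u))}{\varphi(Y_j')} .
\]
The free energy $F=\E\log\cL$ is the relative entropy of the data.

Let $\la\cdot\ra$ average over independent posterior samples, marked by superscripts $1,2$. Put
\[
\mathsf R=N^{-1}\sum_{j}S^1_j(S^2_j)^T,\qquad R_a=N_a^{-1}\sum_{j\in I^a}\Lambda^1_j(\Lambda^2_j)^T,\qquad \hat R_a=N_a^{-1}\sum_{j\in I^a}\zeta^1_j(\zeta^2_j)^T,
\]
and $\mathsf m(h)=\E\la\mathsf R\ra$. Jointly with the data, a posterior sample has the same law as the true hidden variables. Hence each moment of these overlaps is bounded. By (GC), $\nabla_hF=\frac N2\mathsf m(h)$, and $\mathsf m$ is nondecreasing. The next three lemmas hold for large $N$, uniformly in the parameters.

\begin{lemma}\label{lem:derivative}
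Let $h$ be fixed. Let $v,Q,\tilde Q$ be affine in $t\in[0,1]$, and let the $r_j$ be continuously differentiable in $t$. Then
\[
2\dot F=\sum_aN_a\,\E\Big\la\tilde R_a\cdot\Big(\sum_b\dot v_{ab}\Pi_b+\dot Q_a\Big)\Big\ra+\sum_j\E\big[\la\Lambda_j\ra\cdot\dot r_j\la\Lambda_j\ra\big],
\]
for random matrices satisfying $\|\tilde R_a-\hat R_a\|_{L^2}\le C|h|^{1/2}$ and $\|\Pi_b-R_b\|_{L^2}\le CN_b^{-1/2}$.
\end{lemma}

\begin{lemma}\label{lem:variance}
The relative Fisher information of the data and the variance of $\log\cL$ are at most $CN$.
\end{lemma}

Let $\epsilon_N=N^{-1/8}$ and $\beta=N^{-1/4}$. For $w\in[1,2]$, write $h_w=w\epsilon_NI$ and
\[
D_w=\frac2{N\beta}\Big\{F(h_w+2\beta I)-F(h_w+\beta I)-F(h_w)+F(h_w-\beta I)\Big\}.
\]

\begin{lemma}\label{lem:overlap}
We have $0\le D_w\le C$. If the parameters other than $h$ do not depend on $w$, then $\int_1^2D_w\,dw\le CN^{-1/8}$. For each $w$ and each unit vector $e$, at $h=h_w$,
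\begin{gather}
\Big|e\cdot\mathsf m(h_w)e-\frac2{N\beta}\big\{F(h_w+\beta ee^T)-F(h_w)\big\}\Big|\le D_w,\label{eq:slope}\\
\E\la|\mathsf R-\mathsf m(h_w)|^2\ra\le C\big(D_w^{1/2}+N^{-1/4}\big)^{1/2}.\label{eq:conc}
\end{gather}
\end{lemma}

\section{Proofs}

Section~\ref{sec:reg} proves the three lemmas on the enriched system. Section~\ref{sec:free} proves Theorem~\ref{thm:planted}, and Section~\ref{sec:quenched} proves Theorem~\ref{thm:main}.

\subsection{Regularity Estimates and Concentration}\label{sec:reg}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
The term containing $\dot r_j$ comes from (GC). For the other terms, write $F=\E_0f(\cL)$, where $f(x)=x\log x$ and the data are standard Gaussian under $\E_0$. Apply Gaussian interpolation to the variables $\sqrt{v_{ab}}J^{jk}$, $Q_a^{1/2}V_j$ and $\tilde Q_a^{1/2}\tilde V_j$. This is justified because $\pi_j$ is a decaying Gaussian function of $u$, and its logarithmic derivatives have all moments under the planted law.

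The terms containing $f'(\cL)$ pair $\nabla_u^2\pi_j$, for $j\in I^a$, with the matrix
\[
\sum_b\dot v_{ab}\sum_{k\in I^b}O_kO_k^T+\dot Q_a+\dot{\tilde Q}_a .
\]
This matrix vanishes by \eqref{eq:total}, since $\sum_{k\in I^b}O_kO_k^T=I$. With $\tilde\zeta_j=\nabla_u\log\pi_j$, the terms containing $f''(\cL)=1/\cL$ sum to
\[
\frac12\sum_a\sum_{j\in I^a}\E\Big[\sum_b\dot v_{ab}\sum_{k\in I^b}\la\tilde\zeta_j\cdot O_k\ra^2+\la\tilde\zeta_j\ra\cdot\dot Q_a\la\tilde\zeta_j\ra\Big].
\]
This is the claimed formula, with $\tilde R_a=N_a^{-1}\sum_{j\in I^a}\tilde\zeta^1_j(\tilde\zeta^2_j)^T$ and $\Pi_b=\sum_{k\in I^b}O^1_k(O^2_k)^T$.

The first factor of $\pi_j$ has logarithmic gradient $\zeta$. Hence $|\tilde\zeta_j-\zeta_j|\le C|h|^{1/2}|Y'_j-h^{1/2}S_j|$, which bounds $\tilde R_a-\hat R_a$. The bound on $\Pi_b-R_b$ follows from \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
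Differentiating with respect to the data gives
\[
|\nabla\log\cL|^2\le C\sum_j\la|\tilde\zeta_j|^2+|S_j|^2\ra .
\]
Thus $\E|\nabla\log\cL|^4\le CN^2$, which bounds the Fisher information.

Next we express the data as a function of independent standard Gaussians. In group $a$, the constraint \eqref{eq:constraint} is given by an $(N+2M)\times M$ isometry $A_a$. The conditioned rows can be written as $\Xi_a+(U_a-\Xi_aA_a)A_a^T$, where $\Xi_a$ is a standard Gaussian matrix and $U_a$ has rows $(U_j)_{j\in I^a}$.

Let $s_b$ be the least singular value of $X_b$. The differential of the polar factor at $X_b$ has norm at most $2/s_b$. Since $v_{ab}\le2N_b/N$, the differential of the map $(\omega,\xi,\Xi,\eta,\eta')\mapsto\text{data}$ has operator norm at most
\begin{equation}\label{eq:differential}
C+CN^{-1/2}\sum_a\big(\|\Xi_a\|_{\rm op}+|U_a|\big)\sum_b\sqrt{N_b}/s_b .
\end{equation}

Now $s_b^{-2}\le\tr(X_b^TX_b)^{-1}$. This trace is the sum of the inverse squared distances from each column to the span of the others. Because of the term $A_0\omega''$, each squared distance stochastically dominates a fixed multiple of $\chi^2_{N_b-M+1}$. So \eqref{eq:differential} has a bounded fourth moment. The set where some $s_b$ vanishes has codimension at least two, and does not affect weak differentiability. The Gaussian Poincar\'e inequality and Cauchy--Schwarz now give $\operatorname{Var}\log\cL\le CN$.
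\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Since $\mathsf m$ is nondecreasing,
\[
\tr\{\mathsf m(h_w+\beta I)-\mathsf m(h_w)\}\le D_w\le\tr\{\mathsf m(h_w+2\beta I)-\mathsf m(h_w-\beta I)\}.
\]
As $\mathsf m$ is bounded, this gives $0\le D_w\le C$ and $\int_1^2 D_w\,dw\le C\beta/\epsilon_N$. For $0\le x\le\beta$ we have
\[
\mathsf m(h_w)\le\mathsf m(h_w+x\,ee^T)\le\mathsf m(h_w+\beta I),
\]
and this gives \eqref{eq:slope}.

\emph{Posterior fluctuations.} Regard $S=(S_j)$ as a vector in $\R^{2MN}$, and let $\ell$ be the top eigenvalue of its posterior covariance. Raising $h_w$ by $\beta I$ amounts to observing also $S+\beta^{-1/2}\eta''$, with fresh noise $\eta''$. This lowers the mean square error along the top eigenvector from $\ell$ to at most $1/\beta$. The expected total decrease is at most $ND_w$, so $\E\ell\le\beta^{-1}+ND_w$. Each entry of $\mathsf R$ has posterior variance at most $2\ell\la|S|^2\ra/N^2$. Therefore
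\begin{equation}\label{eq:thermal}
\E\la|\mathsf R-\la\mathsf R\ra|\ra\le C\big(D_w+(N\beta)^{-1}\big)^{1/2}.
\end{equation}

\emph{Fluctuations with the data.} Add the observations $dy_{j}(x)=e\cdot S_j\,dx+dB_j(x)$ for $x\in[0,\beta]$, with independent Brownian motions $B_j$. Observing up to time $x$ is equivalent to using $h_w+x\,ee^T$. Let $\cL_x$ be the resulting likelihood ratio, and let $\mu_x\in\R^N$ be the posterior mean of $(e\cdot S_j)_j$. The innovations formula \cite{Kailath} states that, for a Brownian motion $\tilde B$,
\[
\log\cL_\beta-\log\cL_0=\int_0^\beta\mu_x\cdot d\tilde B(x)+\frac12\int_0^\beta|\mu_x|^2dx .
\]
The martingale $\mu$ satisfies $\E|\mu_x|^2\le CN$ and $\E|\mu_x-\mu_0|^2\le ND_w$. So the right side differs from $\frac\beta2|\mu_0|^2$ by at most $C(\sqrt{N\beta}+N\beta\sqrt{D_w})$ in $L^1$. The left side has variance at most $CN$, by Lemma~\ref{lem:variance}. Since $|\mu_0|^2=N\,e\cdot\la\mathsf R\ra e$ and $\la\mathsf R\ra$ is symmetric, polarization gives
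\[
\E|\la\mathsf R\ra-\mathsf m(h_w)|\le C\big(D_w^{1/2}+\beta^{-1}N^{-1/2}\big).
\]
Add \eqref{eq:thermal} and interpolate with the bounded third moment to obtain \eqref{eq:conc}.
\end{proof}

\subsection{Relative Entropy of the Planted System}\label{sec:free}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Let $\zeta=\sqrt\theta\,\Gamma-\theta(1-\theta)^{-1/2}\xi$, which has the law of $\zeta(\omega_j,U_j)$. Fix $\bar r>1+\E|\zeta|^2$, and set
\[
\cP(q,r)=\psi(\theta q,r)-\tfrac12q\cdot r,\qquad \Delta_\theta(\bar r)=\max_{0\le q\le I}\ \min_{0\le r\le\bar rI}\cP(q,r).
\]
On this range of $(q,r)$, the vector defining $\psi(\theta q,r)$ has bounded Fisher information. By (HWI), $\cP$ is continuous in $(q,r)$. It is also continuous in the law of $(\Lambda,\Gamma)$ for $d_2$, uniformly in $(q,r)$.

In Steps 1--3 the pair is regular. Fix $\vartheta\in(0,1)$. The \emph{reference system} has one group, $v=1$ and $r_j=\vartheta I$. Denote its free energy by $F_N(h)$, and put $\Phi_N=\int_1^2F_N(h_w)\,dw$. By (GC),
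\begin{equation}\label{eq:remove}
|\Phi_N-\cR(P^N_\theta)|\le CN(\vartheta+\epsilon_N).
\end{equation}

\medskip\noindent\emph{Step 1: the lower bound.} Fix $0\le q\le I$. Take one group, with
\[
v=t,\qquad Q=(1-t)q,\qquad\tilde Q=(1-t)(I-q),\qquad r_j=r,\qquad h=h_w .
\]
Let $q_w(t,r)$ and $\hat q_w(t,r)$ be the diagonal blocks of $\mathsf m(h_w)$ corresponding to $\Lambda$ and $\zeta$. They are continuous, and $0\le\hat q_w\le\E\zeta\zeta^T$. Peano's theorem gives a solution of
\[
\dot r(t)=-\int_1^2\hat q_w(t,r(t))\,dw,\qquad r(1)=\vartheta I,
\]
with $\vartheta I\le r(t)\le\bar rI$. This path does not depend on $w$. So Lemmas~\ref{lem:derivative} and~\ref{lem:overlap} give, uniformly in $t$,
\[
\frac2N\frac d{dt}\int_1^2F\,dw=\Big\{\int_1^2\hat q_w\cdot q_w\,dw-\int_1^2\hat q_w\,dw\cdot\int_1^2q_w\,dw\Big\}+q\cdot\dot r+o(1).
\]
The term in braces equals $\frac12\iint(\hat q_w-\hat q_{w'})\cdot(q_w-q_{w'})\,dw\,dw'$. It is nonnegative, because both matrices are nondecreasing in $w$.

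At $t=0$ the matrix $\J$ is pure noise and the sites are independent. Moreover $V_j$ is $(\theta q)^{1/2}\Gamma_j$ plus independent Gaussian noise of covariance $I-\theta q$. Hence $F\ge N\psi(\theta q,r(0))$ at $t=0$. Integrating in $t$ yields $\Phi_N/N\ge\cP(q,r(0))-o(1)$. Since $q$ was arbitrary,
\begin{equation}\label{eq:lower}
\liminf_N\Phi_N/N\ge\Delta_\theta(\bar r).
\end{equation}

\medskip\noindent\emph{Step 2: removing a block of neurons.} Let $K=\lfloor N^{2/3}\rfloor$ and $\alpha=K/N$. Fix $w$. Let $q,\hat q$ be the diagonal blocks of $\mathsf m(h_w)$ in the reference system, and let $D_w$ refer to that system too. Note that $0\le q\le\E\Lambda\Lambda^T=I$. Put
\[
\mathfrak e_w=(D_w+N^{-1/12})^{1/8},\qquad\text{so that}\qquad\int_1^2\mathfrak e_w\,dw\to0 .
\]
Take two groups, with $N_1=N-K$ and $N_2=K$. For $0\le\rho\le2\vartheta I$, set
\begin{gather*}
v_{11}=1-t\alpha,\qquad v_{12}=v_{22}=t\alpha,\qquad v_{21}=t(1-\alpha),\\
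Q_1=\tilde Q_1=0,\qquad Q_2=(1-t)q,\qquad\tilde Q_2=(1-t)(I-q),
\end{gather*}
with $r_j=\vartheta I$ on $I^1$ and $r_j=(1-t)\hat q+\rho$ on $I^2$. Call the free energy $F^{t,\rho}(h)$.

At $t=0$ the system splits into the reference system of size $N-K$ and $K$ independent sites. Thus
\begin{equation}\label{eq:t0}
F^{0,\rho}(h_w)=F_{N-K}(h_w)+K\psi(\theta q,\hat q+\rho)+O(K\epsilon_N).
\end{equation}

Let $F_N^\rho$ be the free energy of the reference system with $r_j$ changed to $\rho$ on $I^2$. That system differs from the one at $t=1$ only in its isometry. It uses $O(X)$, whereas the system at $t=1$ stacks $\sqrt{1-\alpha}\,O(X_1)$ on $\sqrt\alpha\,O(X_2)$. By \eqref{eq:polar}, both isometries are within $CN^{-1/2}$ of $N^{-1/2}X$ in $L^4$. By \eqref{eq:lip}, the two laws of the data are at bounded $d_2$ distance. So (HWI) and Lemma~\ref{lem:variance} give
\begin{equation}\label{eq:t1}
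|F^{1,\rho}(h)-F^\rho_N(h)|\le C\sqrt N .
\end{equation}

Lemma~\ref{lem:derivative} gives $|\partial_tF^{t,\rho}(h)|\le CK$, and (GC) gives $|F_N^\rho(h)-F_N(h)|\le CK$. Therefore $|F^{t,\rho}(h)-F_N(h)|\le CK$ for all $0\le h\le I$. It follows that the difference quotients in Lemma~\ref{lem:overlap} differ from those of the reference system by at most $CK/(N\beta)\le CN^{-1/12}$. Apply \eqref{eq:slope} to both systems, and \eqref{eq:conc} to the interpolating one. Since group $2$ contributes $O(\alpha)$ to $\mathsf R$, we obtain, for all $t$ and $\rho$,
\[
\|R_1-q\|_{L^2}+\|\hat R_1-\hat q\|_{L^2}\le C\mathfrak e_w .
\]
Lemma~\ref{lem:derivative} at $h=h_w$ now reads
\[
\frac2K\,\partial_tF^{t,\rho}=\E\big\la(\hat R_1-\hat q)\cdot R_2+\hat R_2\cdot(R_1-q)-\hat R_1\cdot R_1\big\ra+O(\mathfrak e_w)=-q\cdot\hat q+O(\mathfrak e_w).
\]
Together with \eqref{eq:t0} and \eqref{eq:t1}, this gives
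\begin{equation}\label{eq:cavity}
K^{-1}\big\{F_N^\rho(h_w)-F_{N-K}(h_w)\big\}=\cP(q,\hat q+\rho)+\tfrac12q\cdot\rho+O(\mathfrak e_w).
\end{equation}

\medskip\noindent\emph{Step 3: the upper bound.} By (GC), $F_N^\rho$ is convex in $\rho$. The sites of the reference system are exchangeable, so its gradient at $\rho=\vartheta I$ is $Kq/2$. Hence
\[
F_N^\rho(h_w)\ge F_N(h_w)+\tfrac K2\,q\cdot(\rho-\vartheta I).
\]
Insert this in \eqref{eq:cavity}, and write $r_*=\hat q+\vartheta I$. We find
\[
\cP(q,r)\ge\cP(q,r_*)-C\mathfrak e_w\qquad\text{whenever }|r-r_*|\le\vartheta .
\]
The function $\cP(q,\cdot)$ is convex by (GC). So the inequality extends to all $0\le r\le\bar rI$, with error $C\mathfrak e_w/\vartheta$. Thus $\cP(q,r_*)\le\Delta_\theta(\bar r)+C\mathfrak e_w/\vartheta$.

Now take $\rho=\vartheta I$ in \eqref{eq:cavity} and integrate over $w$. Since $F_{N-K}$ is nondecreasing in $h$ and $\epsilon_N\le\epsilon_{N-K}$,
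\[
\Phi_N-\Phi_{N-K}\le K\big(\Delta_\theta(\bar r)+M\vartheta/2+o(1)\big).
\]
Iterating $N\mapsto N-\lfloor N^{2/3}\rfloor$ gives $\limsup_N\Phi_N/N\le\Delta_\theta(\bar r)+M\vartheta/2$. Combine this with \eqref{eq:remove} and \eqref{eq:lower}, and let $\vartheta\to0$. For regular pairs we have proved
\begin{equation}\label{eq:limit}
N^{-1}\cR(P_\theta^N)\to\Delta_\theta(\bar r).
\end{equation}

\medskip\noindent\emph{Step 4: general pairs.} Regular pairs are dense for $d_2$. Indeed, write the pair as an $L^2$ function of a Gaussian vector and approximate that function by a bounded Lipschitz one. Then add a small independent Gaussian to $\Lambda$, and restore $\E\Lambda\Lambda^T=I$ by a linear map close to the identity.

Couple two pairs optimally, independently at each site. By \eqref{eq:polar}, \eqref{eq:lip} and the law of large numbers, the upper limit of $N^{-1/2}d_2$ between their laws $P_\theta^N$ is at most $C$ times the $d_2$ distance between the pairs. Convexity of Fisher information gives $\mathcal I(P^N_\theta)\le N\E|\zeta|^2$ for every pair. By (HWI), \eqref{eq:limit} extends to every square integrable pair.

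In particular, $\Delta_\theta(\bar r)$ does not depend on $\bar r>1+\E|\zeta|^2$. As $\bar r\to\infty$, the continuous functions $q\mapsto\min_{0\le r\le\bar rI}\cP(q,r)$ decrease on a compact set. Their maxima therefore converge to the maximum of their limit, which is $\Delta_\theta$.
\end{proof}

\subsection{The Quenched Volume}\label{sec:quenched}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By (A1), there is $L$ such that $|\lambda(\z)|\le L\sqrt N$ on every shell of radius at most $1$. Hence, for $\delta\le1$,
\begin{equation}\label{eq:stable}
\mathcal S_\J(\delta)\subseteq\mathcal S_{\J'}\big(\delta+LN^{-1/2}|\J-\J'|\big).
\end{equation}
Draw $(\z,\g)$ from $\kappa^{\otimes N}$ and, when $\fV_N$ is invertible, draw $\J^*$ from $\gamma_{\z,\g}$. The density of $(\J^*,\z)$ with respect to $\mathfrak m$ is the left side of \eqref{eq:typical}. Use $\mathcal E_N$ with parameters $\delta/3$ and $\epsilon/2$. Then
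\[
\mathbb P\big(\mathcal E_N,\ Z^N_{\J^*}(\delta/3)<e^{N(\Sigma-\epsilon)}\big)\le e^{-N(\Sigma-\epsilon/2)}\,e^{N(\Sigma-\epsilon)}\to0 .
\]

Since $X^TX/N\to I$ in probability, \eqref{eq:cond} shows that $\J^*$ is within $o(\sqrt N)$, in probability, of a matrix with law $P^N$. By Lemma~\ref{lem:transport}, it can be coupled in the same sense to a matrix with law $\gamma^N$. By \eqref{eq:stable}, the set
\[
\{\J:\ Z^N_\J(2\delta/3)\ge e^{N(\Sigma-\epsilon)}\}
\]
has $\gamma^N$-probability tending to $1$. By Gaussian concentration, its neighborhood of radius $\delta\sqrt N/(3L)$ has probability at least $1-e^{-\delta^2N/(18L^2)}$ for large $N$. A second use of \eqref{eq:stable} proves (i).

(ii) Suppose that the conclusion fails. Then, along a subsequence, there are $\delta_N\to0$ such that
\[
\mathcal A_N=\{Z^N_\J(\delta_N)\ge e^{N(\Sigma-\delta_N)}\}\qquad\text{satisfies}\qquad\gamma^N(\mathcal A_N)\ge e^{-N\delta_N}.
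\]
Under a law $\mathbb Q$, draw $\J$ from $\gamma^N(\,\cdot\,|\mathcal A_N)$ and then $\z$ uniformly from $\mathcal S_\J(\delta_N)$. By (T), the law of $\J$ is within $o(\sqrt N)$ of $\gamma^N$ in $d_2$. We will show that it is also within $o(\sqrt N)$ of $P^N$. By Lemma~\ref{lem:transport}, this forces $\Delta=0$.

The density of $\mathbb Q$ with respect to $\mathfrak m$ is at most $e^{-N(\Sigma-2\delta_N)}$. By Lemma~\ref{lem:annealed}, its density with respect to $\mathfrak m(\,\cdot\,|\mathcal S(\delta_N))$ is at most $e^{o(N)}$. Under the latter measure, the conditional law of $\J$ given $(\z,\g)$ is $\gamma_{\z,\g}$, which is a standard Gaussian on an affine subspace. The chain rule for relative entropy and (T) therefore give a matrix $\J'$, with conditional law $\gamma_{\z,\g}$, such that $\E|\J-\J'|^2=o(N)$.

On the shell, $X^TX/N=I+o(1)$ and $T_N\ge\E|\Gamma|^2-o(1)$. Lemma~\ref{lem:annealed} gives
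\[
\mathbb Q\big(T_N\ge\E|\Gamma|^2+b\big)\le e^{o(N)-Nb/4}
\]
uniformly in $b\ge0$, so $T_N\to\E|\Gamma|^2$ in $L^1$. The empirical law of the rows of $(X,\g\fV^{-1/2})$ thus converges weakly to the law of $(\Lambda,\Gamma)$, together with its second moment. Consequently the expected squared $d_2$ distance between these two laws tends to zero.

The rows are exchangeable under $\mathbb Q$. Match them optimally with an independent sample of $N$ copies of $(\Lambda,\Gamma)$, and then permute the matched pairs uniformly. This couples them to independent copies with total expected squared error $o(N)$. By \eqref{eq:polar}, \eqref{eq:lip} and \eqref{eq:cond}, the law of $\J'$ is within $o(\sqrt N)$ of $P^N$, as required.

(iii) Choose $\delta_N^0\ge N^{-1/4}$ tending to zero so slowly that $\E Z^N_\J(\delta_N^0)\ge e^{N(\Sigma-o(1))}$ and, if $\Delta=0$, that (i) holds with $\delta=\epsilon=\delta^0_N$. The volume increases with the radius, so Lemma~\ref{lem:annealed} gives the annealed limit. The almost sure statements follow from (i), (ii), Markov's inequality and the Borel--Cantelli lemma.
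\end{proof}

\appendix
\section{The Annealed Volume}

\begin{proof}[Proof of Lemma~\ref{lem:annealed}]
By \eqref{eq:typical}, $\E Z^N_\J(\delta)\ge\kappa^{\otimes N}(\mathcal E_N)\,e^{N(\Sigma-\epsilon)}$. This is the lower bound.

For the upper bounds, write $o_\delta$ for quantities that vanish with $\delta$. On the shell, (A1) gives $\fV_N=\fV+o_\delta$, and lower semicontinuity gives $T_N\ge\E|\Gamma|^2-o_\delta$. Hence
\[
N^{-1}\sum_j\log\varphi_{\fV_N}(g^j)\le\E\log\varphi_\fV(G)+o_\delta-\tfrac14\big(T_N-\E|\Gamma|^2\big)_+ .
\]
It remains to bound by $e^{N(H(\kappa)+o_\delta)}$ the volume of the set $\mathcal B$ of $(\z,\g)$ whose empirical law is within $\delta$ of $\kappa$ in $d_1$. Let $\nu(dx)=c_0e^{-|x|}dx$ be a probability measure on $\R^{2M}$. Then
\[
\operatorname{vol}(\mathcal B)\le\nu^{\otimes N}(\mathcal B)\,\exp\Big\{N\Big(\int|x|\,d\kappa+\delta-\log c_0\Big)\Big\}.
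\]
Closed $d_1$ balls are weakly closed. Sanov's theorem \cite{DZ} and lower semicontinuity of relative entropy give
\[
\limsup_N N^{-1}\log\nu^{\otimes N}(\mathcal B)\le H(\kappa)-\int|x|\,d\kappa+\log c_0+o_\delta .
\]
The last two displays give the required bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{Proceedings of FOCS}, 2008.
\bibitem{ASS} M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Physical Review B}, 68, 2003.
\bibitem{BMVVX} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem{Barbier} J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.
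\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 116, 2019.
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probability Theory and Related Fields}, 174, 2019.
\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probability Theory and Related Fields}, 102, 1995.
\bibitem{BKN} P. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. \emph{PNAS}, 115, 2018.
\bibitem{CCGM} F. Camilli, P. Contucci, F. Gerace and E. Mingione. Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281.
\bibitem{CHI} H.-B. Chen, F.-H. Ho and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.
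\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. \emph{Annales Henri Lebesgue}, 5, 2022.
\bibitem{CX} H.-B. Chen and J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Advances in Mathematics}, 333, 2018.
\bibitem{DS} A. Dembo and E. Subag. Dynamics for spherical spin glasses: disorder dependent initial conditions. \emph{Journal of Statistical Physics}, 181, 2020.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 1998.
\bibitem{Interp} Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.
\bibitem{Kailath} T. Kailath. A general likelihood-ratio formula for random signals in Gaussian noise. \emph{IEEE Transactions on Information Theory}, 15, 1969.
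\bibitem{KZ} F. Krzakala and L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Physical Review Letters}, 102, 2009.
\bibitem{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probability Theory and Related Fields}, 173, 2019.
\bibitem{MSV} J. MacLaurin, M. Silverstein and P. Vilanova. Population level activity in large random neural networks. arXiv:2401.15272.
\bibitem{MZ} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173, 2000.
\bibitem{PP} M. Payar\'o and D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory}, 55, 2009.
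\bibitem{RPD} G. Reeves, H. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{Proceedings of ISIT}, 2018.
\bibitem{SCS} H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. \emph{Physical Review Letters}, 61, 1988.
\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6, 1996.
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}
\end{document}
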